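# FEWER PATHS THAN BASIS FUNCTIONS IN BERMUDAN OPTION PRICING WITH NORMAL MARGINALS

Claude

*Autonomous unpublished manuscript*

Regression methods price an option with early exercise by fitting $K$ basis functions to $N$ simulated paths, and their error bounds require at least as many paths as functions. We determine how few paths suffice, for any method, to recover the price up to the error with which the basis approximates the transition operators. The number $m\ge2$ of exercise dates is fixed, and the payoffs are known, with bounded fourth moments and Sobolev norms. The state is a Markov chain that is standard normal at each date, and its transition law is accessible only through the sample. The basis spans the polynomials of a fixed degree, so $K$ grows with the dimension. If independent one-step transitions are drawn for each date, as in the algorithm analyzed by Glasserman and Yu, then $N/K^{1-1/(2m-2)}\to\infty$ is necessary and sufficient. If whole paths are kept, then $N/\sqrt K\to\infty$ is necessary and sufficient for every $m$. Finding a nearly optimal exercise rule requires $N/K\to\infty$. The results count paths rather than computation, and the constants are not explicit.

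**1. Introduction.** The price of an option that can be exercised early is the value of an optimal stopping problem. When the state has many components, this value is usually computed by the regression methods of Carrière [4], Longstaff and Schwartz [18] and Tsitsiklis and Van Roy [22]. These methods simulate $N$ paths and, moving backward through the exercise dates, fit a combination of $K$ basis functions to the value of waiting. Tsitsiklis and Van Roy regress the fitted value one date ahead, so each regression involves only one-step transitions. Longstaff and Schwartz regress the cash flow realized along the remainder of the path.

Clément, Lamberton and Protter [6] proved convergence for fixed $K$. Glasserman and Yu [10] asked how fast $N$ has to grow with $K$. They took polynomials of increasing degree in a scalar Brownian motion, used the known law of the state at each date, and drew new transitions for each regression. They found that worst-case mean square convergence of the coefficients requires $N$ exponential in $K$. Gerhold [9] extended this analysis to several Lévy processes. Polynomial sample sizes were obtained, with the help of boundedness or truncation, by Stentoft [21], Egloff [8] and Zanger [23]. All of these results concern particular algorithms. They proceed by showing that each regression is accurate, and so need $N$ to be at least of order $K$.

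We ask the question of [10] for the price itself and for all algorithms at once. We work in the regime for which simulation is intended: the degree is fixed, and $K$ is large because the dimension is large. As in the Brownian setting of [10], the state has a known normal law at each date. The transition law is arbitrary and is seen only through the sample. The payoffs are known and satisfy a moment bound and a gradient bound. We say that $N$ paths suffice if the price can be estimated with an error that is asymptotically at most a constant times the approximation error of the basis, measured on the transition operators. For a fixed number $m\ge 2$ of dates, we prove the following.

| Task | Data | Condition on $N$ |
|---|---|---|
| Price | whole paths | $N/K^{1/2}\to\infty$, necessary and sufficient |
| Price | independent transitions at each date | $N/K^{1-1/(2m-2)}\to\infty$, necessary and sufficient |
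| Exercise rule | either | $N/K\to\infty$, necessary |

Thus the price can be found from a sample too small to reveal when the option should be exercised. Moreover, sampling date by date, which is a technical convenience in [10], has a cost that no algorithm can avoid. It raises the exponent from $1/2$ to $3/4$ for three dates, to $5/6$ for four, and toward $1$ as dates are added. The exponent $1/2$ is attained by a modification of the Longstaff–Schwartz recursion.

The closest earlier results concern a single decision. Kong and Valiant [13] estimate the explained variance of a linear regression from about $\sqrt K$ observations. Kong, Valiant and Brunskill [14] obtain this order, with a lower bound, for the optimal value of a linear contextual bandit with Gaussian features. Lee et al. [16] extend the upper bound to features with known moments and bounded mean rewards. When $m=2$ our two sampling schemes coincide, and we regard that case as a variant of these results. Our contribution is the case $m\ge3$, in which a function that cannot be estimated must be passed through further maximizations and further unknown transitions. For stopping problems on finitely many cells, the recent preprint [5] finds that bounding the value saves a logarithmic factor over learning a rule.

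Several of our tools are borrowed. Estimating a nonsmooth functional through unbiased estimates of an approximating polynomial goes back at least to Lepski, Nemirovski and Spokoiny [17] and is used in [16]. The decomposition of Gaussian polynomials into nearly normal factors is due, in various forms, to Kane [12], De and Servedio [7] and Herry, Malicet and Poly [11]. We prove the version we need. Bounding a posterior overlap by a second moment is a known device in spiked models; see Banks et al. [1]. Here it is iterated along the exercise dates.

Section 2 sets up the problem. Section 3 gives two ways of taking one backward step with too few paths for a regression, and Section 4 states the main theorems. The corresponding proofs are completed in Sections 5 and 6.

**2. Problem formulation.**

2.1. *The optimal stopping problem.* Let $\gamma$ be the standard normal law on $\mathbb R^d$. For functions, $\|\cdot\|_r$ is the norm of $L^r(\gamma)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. We assume:

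(A0) The states $S_1,\dots,S_m$ form a Markov chain in $\mathbb R^d$, and each $S_n$ has law $\gamma$.

Brownian motion and geometric Brownian motion take this form after a change of variables at each date. The transitions need not be Gaussian.

Exercise at date $n$ pays the discounted amount $h_n(S_n)\ge0$. With $P_nf(x)=\mathsf E[f(S_{n+1})\mid S_n=x]$, the option values and continuation values are given by

$$C_m^*=0,\qquad V_n^*=\max\{h_n,C_n^*\},\qquad C_n^*=P_nV_{n+1}^*.$$

The price is $V^*=\mathsf E[V_1^*(S_1)]$.

2.2. *Approximate dynamic programming.* Let $\psi=(\psi_0,\dots,\psi_K)^\top$ be orthonormal in $L^2(\gamma)$, with $\psi_0\equiv1$ and $K\ge1$, and let $\Pi$ be the projection onto its span. We fix constants $\Lambda$ and $c_r$, $2<r<\infty$, that do not depend on $d$ or $K$, and we assume:

(A1) Every $f$ in the span of $\psi$ satisfies $\|\nabla f\|^2\le\Lambda\|f\|^2$ and $\|f\|_r\le c_r\|f\|$.

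(A2) The payoffs satisfy $\sum_n\|h_n\|_4\le1$ and $\|\nabla h_n\|^2\le\Lambda$.

Gradients are weak gradients, so the kinks of puts and calls are allowed.

Let $\mathcal P_q$ denote the polynomials of total degree at most $q$, and let $J_q$ be the projection onto $\mathcal P_q$. In every dimension (see [20], Chapter 2),

$$\|f\|_r\le(r-1)^{q/2}\|f\|\quad(f\in\mathcal P_q,\ r\ge2),\qquad \|g-J_qg\|^2\le\|\nabla g\|^2/q.\tag{1}$$

By the *normal setting* we mean that $\psi$ spans $\mathcal P_k$ for a fixed $k\geq1$. Then $K+1=\binom{d+k}{k}$, and (A1) holds with any $\Lambda\ge k$ and $c_r=(r-1)^{k/2}$. The growth of moments with the degree, which drives the results of [10], is absorbed into our constants.

We measure the approximation error of the basis by

$$\delta=\max_{n<m}\|P_n-\Pi P_n\Pi\|_{\rm op}.$$

In the normal setting, Brownian motion observed at $t_1<\dots<t_m$ has $\delta=\max_n(t_n/t_{n+1})^{(k+1)/2}$ in every dimension. For a nonparametric example, let each transition be an arbitrary $\gamma$-preserving step, preceded and followed by an Ornstein–Uhlenbeck step with correlation $s$. Then $\delta\le2s^{k+1}$.

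Define

$$M_n=\mathsf E[\psi(S_n)\psi(S_{n+1})^\top],\qquad F_n(\beta)=\int\psi\,\max\{h_n,\beta^\top\psi\}\,d\gamma.$$

Then $\|M_n\|_{\rm op}\le1$ and $F_n$ is $1$-Lipschitz. The projected recursion is

$$\beta_m=0,\qquad\alpha_n=F_n(\beta_n),\qquad\beta_n=M_n\alpha_{n+1}.\tag{2}$$

By (A2), each of $|\alpha_n|$, $|\beta_n|$, $\|V_n^*\|$ and $\|C_n^*\|$ is at most $1$. Each backward step adds at most $\delta$ to $\|\beta_n^\top\psi-C_n^*\|$. The zeroth coordinate of $\alpha_1$ therefore satisfies

$$|\alpha_{1,0}-V^*|\le m\delta.\tag{3}$$

2.3. *Sampling schemes.* We compare two kinds of data.

*Date-by-date sampling.* For each $n<m$ we observe $N$ independent copies of $(S_n,S_{n+1})$, independently across $n$. These are the data that enter the regressions in [10].

*Whole paths.* We observe $N$ independent copies of $(S_1,\dots,S_m)$.

A *problem* is a chain and a set of payoffs satisfying (A0) and (A2). An *estimator* $\hat V$ is any measurable function of the data. It may depend on $\psi$ and the payoffs, and may evaluate integrals against $\gamma$, but it has no other access to the transition law.

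Along a sequence of bases with $K\to\infty$, we say that $N=N_K$ paths *suffice* if there are a constant $\Gamma$ and estimators such that

$$\limsup_{K\to\infty}\ \sup_{\text{problems}}\big(\mathsf E|\hat V-V^*|-\Gamma\delta\big)\le0.$$

**3. Single-period problem.** We first consider one backward step. Fix a payoff $h$ with $\|h\|_4\le1$ and $\|\nabla h\|^2\le\Lambda$, and write $F$ for the corresponding map $F_n$. A sample average $\hat\beta$ with covariance of order $I/N$ has mean square error of order $K/N$. When $N\ll K$, it is therefore useless to substitute $\hat\beta$ into $F$. We give two replacements for this substitution.

3.1. *General bases.* For a random element $Z$ of a Euclidean space, put

$$\nu(Z)=\|\operatorname{Cov}Z\|_F.$$

The mean square error is the trace of the same matrix. For the sample average above, $\nu$ is only of order $\sqrt K/N$. The first result shows that a small value of $\nu$ can be carried through the maximum.

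PROPOSITION 1. *Assume* (A1) *and let $\varepsilon>0$. There are $p$ and $C$, depending only on $\varepsilon$ and $\Lambda$, and a map $T:(\mathbb R^{K+1})^p\to\mathbb R^{K+1}$, affine in each argument, with the following properties. If $|\beta|\le2$, then $|T(\beta,\dots,\beta)-F(\beta)|\le\varepsilon$. If $\hat\beta^1,\dots,\hat\beta^p$ are i.i.d. with $|\mathsf E\hat\beta^1|\le2$ and $\nu(\hat\beta^1)\le1$, then*

$$\nu\big(T(\hat\beta^1,\dots,\hat\beta^p)\big)\le C\nu(\hat\beta^1).\tag{4}$$

One cannot simply replace the maximum by a polynomial in $\beta^\top\psi$. Even the cube of a normal variable has a law that is not determined by its moments [2]. We use nested conditional moments instead.

In the following definitions, a map $\beta\mapsto Q_\beta$ is given for every admissible $(d,\psi,h)$. All constants and limits are uniform in $(d,\psi,h)$ and in $|\beta|\le2$. Each $Q_\beta$ is a function of finitely many independent standard normal variables, possibly more than $d$.

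Call $Q$ *tame* if, for some $p$, $q$ and $C$, we have $\|Q_\beta\|\le C$ and $Q_\beta=T(\beta,\dots,\beta)$, where $T$ takes values in $\mathcal P_q$, is affine in each of its $p$ arguments and satisfies (4). Call $Q$ *approximable* if it is a uniform $L^2$ limit of tame maps. The next two lemmas are proved in Section 5.

LEMMA 1. *Sums and products of tame maps are tame. So are their images under linear operators $\mathcal P_q\to\mathcal P_{q'}$ of uniformly bounded norm.*

LEMMA 2. *If $Q$ is tame, then $|Q|$ is approximable.*

PROOF OF PROPOSITION 1. The map $\beta\mapsto J_q(\beta^\top\psi-h)$ is tame, and by (1) it is within $3\sqrt{\Lambda/q}$ of $\beta^\top\psi-h$. Lemma 2 then shows that $|\beta^\top\psi-h|$ is approximable. By (1), so is $\beta^\top\psi+h$. Hence so is their average, $\max\{h,\beta^\top\psi\}$. Take a tame map within $\varepsilon$ of it and apply the contraction $g\mapsto\int\psi g\,d\gamma$. $\square$

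3.2. *Normal setting.* Let $\mathcal B=\{f\in\mathcal P_k:\|f\|\le2\}$. The second result says that, after about $\sqrt K$ observations, the projected maximum is a *known affine function* of the unknown continuation value.

PROPOSITION 2. *Consider the normal setting. Let $S$ have law $\gamma$, let $Z$ be a random variable with $\mathsf E[Z^4]\le b^4$, and suppose that $f=\Pi\,\mathsf E[Z\mid S=\cdot\,]$ lies in $\mathcal B$. From $C(k,\Lambda,b,\varepsilon)\sqrt K$ independent copies of $(S,Z)$, one can construct $\tilde f\in\mathcal B$ and $B:\mathbb R^d\to[0,1]$ such that, with probability at least $1-\varepsilon$,*

$$\big\|\Pi\big[\max\{h,f\}-\max\{h,\tilde f\}-B\,(f-\tilde f)\big]\big\|\le\varepsilon.\tag{5}$$

This is not a Taylor expansion, because $\tilde f$ need not be close to $f$. It holds because a product of total degree $k$ has at most one factor of degree above $k/2$. The factors of degree at most $k/2$ can be learned from about $\sqrt K$ observations, and conditionally on them $f$ is nearly normal.

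To make this precise, associate with $f$ the symmetric tensors $f_j=(j!)^{-1/2}\int\nabla^jf\,d\gamma$, so that $\|f\|^2=\sum_j\|f_j\|_F^2$. The $j$th chaos consists of the polynomials for which only $f_j$ is nonzero. Let $X_{ij}(f)$ be $f_j$ arranged as a $d^i\times d^{j-i}$ matrix, and set

$$\rho_{ij}(f)=X_{ij}(f)X_{ij}(f)^\top,\qquad \Delta(f,u)=\max_{1\le i\le k/2,\ i\le j\le k}\|\rho_{ij}(f)-\rho_{ij}(u)\|_{\rm op}.$$

When $k=1$ we set $\Delta=0$. The next two lemmas are also proved in Section 5.

LEMMA 3. *Let $Y$ be a random $p_1\times p_2$ matrix whose mean $X$ satisfies $\|X\|_F\le2$ and whose covariance, as a vector, is at most $\sigma^2I$. From $C(\sigma,\eta)(p_1+\sqrt{p_1p_2})$ independent copies of $Y$, one can estimate $XX^\top$ to within $\eta$ in operator norm with probability at least $1-\eta$.*

LEMMA 4. *For all $k$, $q$ and $\varepsilon>0$ there is an integer $L$ with the following property. Given $d$, $h\in\mathcal P_q$ with $\|h\|\le1$, and $u\in\mathcal B$, there are functions $g_1,\dots,g_L$ bounded by $1$, and for each $\tilde f\in\mathcal B$ there is a function $B:\mathbb R^d\to[0,1]$, such that* (5) *holds for every $f\in\mathcal B$ satisfying*

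$$\max_{l\le L}\Big\{\Delta(f,u),\ \Delta(\tilde f,u),\ |\langle g_l,f-\tilde f\rangle|,\ |\langle g_l,f^2-\tilde f^2\rangle|\Big\}\le\frac1L.\tag{6}$$

PROOF OF PROPOSITION 2. Replacing $h$ by $J_qh$ changes the left side of (5) by at most $2\sqrt{\Lambda/q}$. We may therefore assume that $h\in\mathcal P_q$ and take $L$ from Lemma 4. Split the sample into a bounded number of batches, each of size $N$.

Write $f=\beta^\top\psi$. The vector $Z\psi(S)$ has mean $\beta$. By the Cauchy–Schwarz inequality and (1), its covariance is at most $\sigma^2I$ with $\sigma^2=3^kb^2$. The map $\beta\mapsto X_{ij}(f)$ is a linear contraction. For $i\le k/2$ and $j\le k$, both $d^i$ and $d^{j/2}$ are at most $C(k)\sqrt K$.

By Lemma 3, we can thus estimate every $\rho_{ij}(f)$ that enters $\Delta$ to within $1/(4L)$, with probability at least $1-\varepsilon/2$. Choose $u\in\mathcal B$ whose matrices $\rho_{ij}(u)$ fit these estimates to within $1/(2L)$. Then $\Delta(f,u)\le3/(4L)$. Let $g_1,\dots,g_L$ be the functions that Lemma 4 assigns to $u$.

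Let $\hat\beta$ and $\hat\beta'$ be the averages of $Z\psi(S)$ over two new batches, and put $G_l=\int g_l\psi\psi^\top d\gamma$, so that $\|G_l\|_{\rm op}\le1$. The statistics $\langle g_l,\hat\beta^\top\psi\rangle$ and $\hat\beta^\top G_l\hat\beta'$ are unbiased for $\langle g_l,f\rangle$ and $\langle g_l,f^2\rangle$. Their variances are at most

$$\frac{8\sigma^2}{N}+\frac{\sigma^4(K+1)}{N^2}.$$

If $N/\sqrt K$ is large enough, all $2L$ statistics are accurate to within $1/(4L)$ with probability at least $1-\varepsilon/2$. Choose $\tilde f\in\mathcal B$ that fits them to within $1/(2L)$ and satisfies $\Delta(\tilde f,u)\le1/L$. Then (6) holds, and Lemma 4 supplies $B$.

When the estimates are accurate, every element of $\mathcal B$ close enough to $f$ qualifies in both choices. We may therefore take the first qualifying element of a fixed countable dense subset of $\mathcal B$, or $0$ if there is none. This makes the construction measurable. $\square$

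**4. Multiperiod problem.** Throughout, $m\ge2$ is fixed and (A0)–(A2) hold. Constants may depend on $m$, $\Lambda$, the $c_r$ and, in the normal setting, $k$. They never depend on $d$ or $K$.

4.1. *Date-by-date sampling.* Put

$$\theta_m=1-\frac1{2(m-1)}.$$

THEOREM 1. *For date-by-date sampling and any bases satisfying* (A1), *$N$ paths suffice if and only if $N/K^{\theta_m}\to\infty$. More precisely:*

(i) *For every $\varepsilon>0$ there is a $C$ such that, if $N\ge CK^{\theta_m}$, some estimator satisfies $\mathsf E|\hat V-V^*|\le m\delta+\varepsilon$ for all problems.*

(ii) *For every $\Gamma$ there is an $\varepsilon>0$ such that, if $K\ge2$ and $N\le\Gamma K^{\theta_m}$, every estimator satisfies $\mathsf E|\hat V-V^*|\ge\Gamma\delta+\varepsilon$ for some problem.*

The exponent arises as follows. The first regression produces coefficients with $\nu$ of order $\sqrt K/N$. Proposition 1 preserves this order, and each of the remaining $m-2$ regressions multiplies it by $K/N$. The product $(\sqrt K/N)(K/N)^{m-2}$ is small exactly when $N\gg K^{\theta_m}$. Part (ii) shows that no other use of the same data does better.

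4.2. *Whole paths.*

THEOREM 2. *For whole paths in the normal setting, $N$ paths suffice if and only if $N/\sqrt K\to\infty$. More precisely:*

(i) *For every $\varepsilon>0$ there is a $C$ such that, if $N\ge C\sqrt K$, some estimator satisfies $\mathsf E|\hat V-V^*|\le18m^2\delta+\varepsilon$ for all problems.*

(ii) *For every $\Gamma$ there is an $\varepsilon>0$ such that, if $K\ge2$ and $N\le\Gamma\sqrt K$, every estimator satisfies $\mathsf E|\hat V-V^*|\ge\Gamma\delta+\varepsilon$ for some problem.*

The estimator in (i) divides the paths into $m$ equal groups and defines a cash flow $Z_n$, a function of $(S_n,\dots,S_m)$, by backward induction.

*Step* 1. Put $Z_m=h_m(S_m)$.

*Step* 2. For $n=m-1,\dots,1$, apply Proposition 2 to $h_n$ and the copies of $(S_n,Z_{n+1})$ in an unused group. With the resulting $\tilde f_n$ and $B_n$, put

$$Z_n=\max\{h_n(S_n),\tilde f_n(S_n)\}+B_n(S_n)\big(Z_{n+1}-\tilde f_n(S_n)\big).\tag{7}$$

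*Step* 3. Average $Z_1$ over the last group, and let $\hat V$ be the nearest point of $[0,1]$.

If $\tilde f_n$ were the fitted regression, $B_n=0$ in (7) would give the recursion of Tsitsiklis and Van Roy, and $B_n=\mathbf 1\{\tilde f_n>h_n\}$ would give that of Longstaff and Schwartz. Here $B_n$ approximates the conditional probability that waiting is correct, given the factors that have been identified.

4.3. *Exercise rules.* Neither saving extends to the exercise decision.

THEOREM 3. *For every $\Gamma$ there is an $\varepsilon>0$ such that the following holds for all sufficiently large $K$, all bases satisfying* (A1) *and all $N\le\Gamma K$. If a stopping rule $\hat\tau$ is constructed from $N$ whole paths and applied to an independent path, then $V^*-\mathsf E[h_{\hat\tau}(S_{\hat\tau})]\ge\Gamma\delta+\varepsilon$ for some problem.*

This also covers date-by-date sampling, since such data can be extracted from $(m-1)N$ whole paths.

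**5. Proofs for the single-period problem.**

5.1. *General bases.*

PROOF OF LEMMA 1. For a linear operator $A$ we have $\nu(AZ)\le\|A\|_{\rm op}^2\nu(Z)$, which gives the last assertion.

For sums and products, give the two maps disjoint sets of arguments. Their random values $Z_1,Z_2\in\mathcal P_q$ are then independent, so $\nu(Z_1+Z_2)\le\nu(Z_1)+\nu(Z_2)$.

Let $\mu_i=\mathsf EZ_i$ and $\kappa_i(x,y)=\operatorname{Cov}(Z_i(x),Z_i(y))$. Then $\nu(Z_i)$ is the norm of $\kappa_i$ in $L^2(\gamma\otimes\gamma)$. The covariance kernel of $Z_1Z_2$ is

$$\kappa_1\kappa_2+\kappa_1\,(\mu_2\otimes\mu_2)+(\mu_1\otimes\mu_1)\,\kappa_2.$$

Each factor is a polynomial of degree at most $2q$ in $(x,y)$. Hölder's inequality and (1) give

$$\nu(Z_1Z_2)\le9^q\big(\nu(Z_1)\nu(Z_2)+\|\mu_2\|^2\nu(Z_1)+\|\mu_1\|^2\nu(Z_2)\big).$$

Since $\nu(\hat\beta^1)\le1$, this implies (4). Finally, $\|\mu_1\mu_2\|\le3^q\|\mu_1\|\|\mu_2\|$. $\square$

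PROOF OF LEMMA 2. We first reduce to polynomials that are affine in each of several blocks of variables. Let $G_1,\dots,G_L$ be independent copies of the underlying normal vector, and put $\bar G=L^{-1/2}\sum_lG_l$.

If $f\in\mathcal P_q$, the $j$th tensor of $f(\bar G)$ is $f_j\otimes e^{\otimes j}$, where $e=L^{-1/2}(1,\dots,1)\in\mathbb R^L$. Let $A$ be the orthogonal projection onto the polynomials that are affine in each $G_l$ separately. It deletes the tensor entries in which a label $l$ is repeated. The deleted share of the squared norm is $1-\prod_{i<j}(1-i/L)\le q^2/L$.

Thus $A[Q(\bar G)]$, which is tame by Lemma 1, converges uniformly to $Q(\bar G)$ as $L\to\infty$. Conditional expectation given $\bar G$ is a contraction that does not raise degrees, so it preserves approximability. It is therefore enough to prove the lemma when $L$ is fixed and $Q$ is affine in each of $G_1,\dots,G_L$.

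Put $R_l=\mathsf E[Q^2\mid G_1,\dots,G_l]$. These maps are tame by Lemma 1, with $R_L=Q^2$ and $R_0\le C_0$ for a constant $C_0$. Apply Minkowski's inequality, and then (1) with $q=1$ in the variable $G_l$, to get

$$\mathsf E[R_l^j\mid G_1,\dots,G_{l-1}]\le(2jR_{l-1})^j.\tag{8}$$

Call a uniformly bounded map $\beta\mapsto\chi_\beta$ a *multiplier* if $\chi Q'$ is approximable for every tame $Q'$. Linear combinations and uniform limits of multipliers are multipliers. Fix $r\ge C_0$. We claim that if $\chi$ is a multiplier with $0\le\chi\le\mathbf 1\{R_{l-1}\le r\}$, then $\chi\varphi(R_l)$ is a multiplier for every continuous, compactly supported $\varphi$ on $[0,\infty)$.

Indeed, for tame $Q'$, (8) gives $\|\chi R_l^jQ'\|\le(8jr)^j\|Q'\|_4$. For $0\le s\le1/(16er)$, the series

$$\chi e^{-sR_l}Q'=\sum_{j\ge0}\frac{(-s)^j}{j!}\,\chi R_l^jQ'$$

therefore converges uniformly in $L^2$. Each term is approximable because $R_l^jQ'$ is tame. So $\chi e^{-sR_l}$ is a multiplier, and it satisfies the same hypothesis as $\chi$. Repeating the argument covers every $s\ge0$. The claim now follows from the Stone–Weierstrass theorem.

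Choose a continuous $\varphi$ with $\mathbf 1_{[0,r/2]}\le\varphi\le\mathbf 1_{[0,r]}$. Start from $\chi=1$ and apply the claim for $l=1,\dots,L$, using $\sqrt x\,\varphi(x)$ at the last step. Taking $Q'=1$ shows that $|Q|\prod_{l=1}^L\varphi(R_l)$ is approximable. By Doob's inequality, its $L^2$ distance from $|Q|$ is at most

$$\|Q\|_4\,\mathsf P\big(\max_lR_l>r/2\big)^{1/4}\le\|Q\|_4\,(2C_0/r)^{1/4}.$$

This tends to zero uniformly as $r\to\infty$. $\square$

5.2. *Normal setting.*

PROOF OF LEMMA 3. Let $\hat X$ be the average of $N$ copies of $Y$. Summing the variances of the entries gives

$$\mathsf E\|X(\hat X-X)^\top\|_F^2\le\frac{4\sigma^2p_1}N,\qquad \mathsf E\|\hat X^\top X\|_F^2\le16+\frac{4\sigma^2p_2}N.$$

Let $D$ be the projection onto the eigenvectors of $\hat X\hat X^\top$ with eigenvalue at most $\tau=C_1(1+p_2/N)$, and put $U=\hat X^\top D$. Then $\|U\|_{\rm op}^2\le\tau$ and $\|(I-D)X\|_F^2\le\|\hat X^\top X\|_F^2/\tau$. Moreover,

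$$XU-XX^\top=X(\hat X-X)^\top D-XX^\top(I-D).$$

If $C_1$ and $N/p_1$ are large enough in terms of $\sigma$ and $\eta$, it follows that $\|XU-XX^\top\|_{\rm op}\le\eta/2$ with probability at least $1-\eta/2$.

Now condition on $U$ and estimate $XU$ from $N$ new copies by medians of means (see [19]). Take a $1/4$-net of the unit sphere of $\mathbb R^{p_1}$ with at most $9^{p_1}$ points. For $x$ and $y$ in the net, $x^\top YUy$ has variance at most $\sigma^2\tau$.

Divide the copies into $J=\lceil40p_1+8\log(2/\eta)\rceil$ blocks, and put $t=2\sigma(\tau/\lfloor N/J\rfloor)^{1/2}$. By the inequalities of Chebyshev and Hoeffding, the median of the block averages is within $t$ of $x^\top XUy$, except with probability $e^{-J/8}$. With probability at least $1-\eta/2$, this holds for all pairs in the net.

On that event, any matrix that fits all the medians to within $t$ is within $4t$ of $XU$ in operator norm. Since $t^2\le C(p_1/N+p_1p_2/N^2)$, the lemma follows. $\square$

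Lemma 4 is proved by compactness. Fix a sequence of dimensions and a free ultrafilter on the integers, and let $\lim$ denote the limit along the ultrafilter. Let $\mathbf P_j$ be the Hilbert space of $L^2$-bounded sequences of polynomials of degree at most $j$, modulo the sequences whose norm has limit zero. By (1), multiplication is a continuous map $\mathbf P_i\times\mathbf P_j\to\mathbf P_{i+j}$.

For $j\ge1$, let $\mathbf N_j$ consist of the elements of $\mathbf P_j$ that are orthogonal to $\mathbf P_{j-1}$ and to all products $\mathbf P_i\mathbf P_{j-i}$ with $0<i<j$. Choose an orthonormal basis of each $\mathbf N_j$, and call its members *variables of weight $j$*. Denote the collection of all variables by $(W_a)$. The weight of a product of Hermite polynomials $H_\kappa=\prod_a\mathit{He}_{\kappa_a}(W_a)$ is $\sum_a\kappa_a\,\mathrm{weight}(W_a)$.

We use two facts. First, if $f$, $x$ and $y$ lie in the chaoses of orders $j$, $i$ and $j-i$, then

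$$\langle f,xy\rangle=\binom ji^{1/2}x_i^\top X_{ij}(f)\,y_{j-i}.\tag{9}$$

The second is the theorem of Nualart–Peccati and Peccati–Tudor ([20], Theorems 5.2.7 and 6.2.3). Consider finitely many sequences, each lying in a chaos of fixed positive order, whose covariance matrix tends to the identity. Suppose that each sequence $f$, of order $j$, satisfies $\|X_{ij}(f)X_{ij}(f)^\top\|_F\to0$ for $0<i<j$. Then the sequences converge jointly in law to independent standard normals.

LEMMA 5. *The limiting joint law of finitely many variables is that of independent standard normals. The $H_\kappa$ of weight at most $j$ form an orthogonal basis of $\mathbf P_j$.*

PROOF. A variable $W$ of weight $j$ is represented by a sequence in the $j$th chaos. In (9), take $x_i$ and $y_{j-i}$ to be leading singular vectors of $X_{ij}(W)$; these are symmetric tensors. The definition of $\mathbf N_j$ gives $\lim\|X_{ij}(W)\|_{\rm op}=0$ for $0<i<j$.

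Since $\|XX^\top\|_F\le\|X\|_{\rm op}\|X\|_F$, the theorem just quoted gives the first assertion. To apply it, fix a test function and pass to a subsequence along which the finitely many quantities involved converge to their ultrafilter limits.

Moments converge by (1), so the $H_\kappa$ are orthogonal. They span a dense subspace of $\mathbf P_j$ by induction on $j$, using the definition of $\mathbf N_j$ and the continuity of multiplication. $\square$

We may therefore regard the $W_a$ as actual independent standard normals, and each element of $\mathbf P_j$ as the random variable given by its expansion in the $H_\kappa$. Only countably many variables occur in any one expansion. For finitely many elements and a continuous function $\Phi$ of polynomial growth, the limit of the expectations of $\Phi$ equals its expectation in this model. For bounded Lipschitz $\Phi$ this follows from Lemma 5 by $L^2$ approximation, and (1) extends it to the general case.

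PROOF OF LEMMA 4. Suppose that the property fails for every $L$, and choose a counterexample $(d,h,u)$ for each $L$. These sequences define $h\in\mathbf P_q$ and $u\in\mathbf P_k$. Let $\mathcal G$ be the $\sigma$-field generated by the countably many variables that occur in $h$ or $u$, and fix representing sequences for those variables.

Choose continuous functions $\varphi_1,\varphi_2,\dots$, each bounded by $1$ and depending on finitely many of these variables, whose span is dense in $L^2(\mathcal G)$. At index $L$, let $g_1,\dots,g_L$ be $\varphi_1,\dots,\varphi_L$ evaluated at the representatives. Since the property fails, there is an $\tilde f$ at each index for which no $B$ works. This defines $\tilde f\in\mathbf P_k$. Put

$$B^*=\mathsf P(\tilde f>h\mid\mathcal G).$$

Choose a continuous $[0,1]$-valued function $B$ of finitely many of the variables generating $\mathcal G$, with $\|B-B^*\|\le\varepsilon/(8\cdot3^k)$, and evaluate it at the representatives. At each index there is then an $f$ that satisfies (6) but not (5). Testing (5) against a unit vector of $\mathcal P_k$ and passing to the limit, we obtain $f,v\in\mathbf P_k$ with $\|v\|=1$ and

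$$\mathsf E\big[v\big(\max\{h,f\}-\max\{h,\tilde f\}-B(f-\tilde f)\big)\big]\ge\varepsilon.\tag{10}$$

Condition (6) gives $\lim\Delta(f,u)=\lim\Delta(\tilde f,u)=0$ and

$$\mathsf E[f\mid\mathcal G]=\mathsf E[\tilde f\mid\mathcal G],\qquad\mathsf E[f^2\mid\mathcal G]=\mathsf E[\tilde f^2\mid\mathcal G].\tag{11}$$

Call a variable *light* if its weight is at most $k/2$. Let $W_a$ be light, with weight $i$ and tensors $w$, and let $i\le j\le k$. By (9), $\lim w^\top\rho_{ij}(f)w=0$ if and only if the weight-$j$ part of $f$ is orthogonal to $W_aH_\kappa$ for every $H_\kappa$ of weight $j-i$. The weight-$j$ part of $W_aH_\kappa$ is obtained from $H_\kappa$ by raising $\kappa_a$ by one. So the limit vanishes if and only if $W_a$ does not occur in the weight-$j$ part of $f$. The same holds for $u$ and $\tilde f$. Hence every light variable that occurs in $f$ or $\tilde f$ also occurs in $u$, and is $\mathcal G$-measurable.

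Let $\mathcal H$ be generated by $\mathcal G$ and all the light variables. A product $H_\kappa$ of weight at most $k$ contains at most one variable that is not light, and contains it to the first power. Every element of $\mathbf P_k$ is thus an affine function of the variables outside $\mathcal H$, with $\mathcal H$-measurable coefficients. In particular, $(v,f,\tilde f)$ is jointly normal given $\mathcal H$.

For $f$ and $\tilde f$ these coefficients are $\mathcal G$-measurable. By (11), $f$ and $\tilde f$ therefore have the same conditional law given $\mathcal H$, and

$$\mathsf P(f>h\mid\mathcal H)=\mathsf P(\tilde f>h\mid\mathcal H)=B^*.$$

Since $h$ is $\mathcal G$-measurable, Gaussian integration by parts gives

$$\mathsf E[v\max\{h,f\}\mid\mathcal H]=\mathsf E[v\mid\mathcal H]\,\mathsf E[\max\{h,f\}\mid\mathcal H]+B^*\operatorname{Cov}(v,f\mid\mathcal H).$$

Subtract the same identity for $\tilde f$. The first terms on the right cancel, and $\mathsf E[f-\tilde f\mid\mathcal H]=0$, so

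$$\mathsf E\big[v\big(\max\{h,f\}-\max\{h,\tilde f\}\big)\big]=\mathsf E[vB^*(f-\tilde f)].$$

The left side of (10) is therefore at most $\|B-B^*\|\,\|v\|_4\,\|f-\tilde f\|_4\le\varepsilon/2$, a contradiction. $\square$

**6. Proofs for the multiperiod problem.** We prove the two upper bounds first.

PROOF OF THEOREM 1(i). We may assume that $\varepsilon\le1$. Let $T_n$ be the map that Proposition 1 assigns to $h_n$ at accuracy $\varepsilon/(2m)$. Divide the transitions at each date into batches of size $N'=\lfloor N/p^m\rfloor$. Put $\hat\alpha_m=\alpha_m$ and, for $n<m$,

$$\hat\beta_n=\frac1{N'}\sum_{i=1}^{N'}\psi(S_n^{(i)})\,\psi(S_{n+1}^{(i)})^\top\hat\alpha_{n+1},\qquad\hat\alpha_n=T_n(\hat\beta_n^1,\dots,\hat\beta_n^p).$$

Here the $\hat\beta_n^j$ are independent copies of $\hat\beta_n$, each formed from its own batch and its own copy of $\hat\alpha_{n+1}$. Computing $\hat\alpha_1$ uses $p^n$ batches at date $n$. Let $\hat V=\hat\alpha_{1,0}$.

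By independence, $\mathsf E\hat\beta_n=M_n\mathsf E\hat\alpha_{n+1}$ and $\mathsf E\hat\alpha_n=T_n(\mathsf E\hat\beta_n,\dots,\mathsf E\hat\beta_n)$. Comparison with (2) gives, by backward induction,

$$|\mathsf E\hat\alpha_n-\alpha_n|\le(m-n)\varepsilon/(2m).$$

In particular, all these means have norm at most $2$. With (3), we get $|\mathsf E\hat V-V^*|\le m\delta+\varepsilon/2$.

By (A1), the conditional covariance of $\hat\beta_n$ given $\hat\alpha_{n+1}$ is at most $c_4^4|\hat\alpha_{n+1}|^2I/N'$. The trace of a $(K+1)\times(K+1)$ matrix is at most $\sqrt{K+1}$ times its Frobenius norm. The conditional variance formula therefore gives

$$\nu(\hat\beta_n)\le\nu(\hat\alpha_{n+1})+\frac{c_4^4\sqrt{K+1}}{N'}\Big(4+\sqrt{K+1}\,\nu(\hat\alpha_{n+1})\Big).$$

Starting from $\nu(\hat\alpha_m)=0$ and using (4), we obtain

$$\max\{\nu(\hat\beta_n),\nu(\hat\alpha_n)\}\le C'\,\frac{\sqrt K}N\Big(1+\frac KN\Big)^{m-1-n},$$

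provided that the right side is at most $1$ for $n=1$. If $N\ge CK^{\theta_m}$ with $C\ge1$, the right side is at most $2^mC'/C$, because $(m-1)(1-\theta_m)=1/2$. For large $C$ it follows that $\operatorname{Var}\hat V\le\nu(\hat\alpha_1)\le\varepsilon^2/4$. $\square$

PROOF OF THEOREM 2(i). Both $\hat V$ and $V^*$ lie in $[0,1]$, so we may assume that $\delta\le1/(18m^2)$. We use Proposition 2 at an accuracy $\eta\le1/(2m)$.

At each stage, condition on the groups already used. Whatever the data, $\tilde f_n\in\mathcal B$ and $0\le B_n\le1$. By (7), (A2) and (1), the $L^2$ norm of every $Z_n$ is then at most $4m$, and its $L^4$ norm is at most $b=4m3^{k/2}$. Define

$$U_n(x)=\mathsf E[Z_n\mid S_n=x],\qquad f_n=\Pi P_nU_{n+1},\qquad e_n=\|\Pi(U_n-V_n^*)\|,$$

so that $e_m=0$. By the Markov property, $\mathsf E[Z_{n+1}\mid S_n]=P_nU_{n+1}(S_n)$. Hence $f_n$ is the function $f$ of Proposition 2.

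Write $D_n=P_n-\Pi P_n\Pi$. Then

$$P_nU_{n+1}-f_n=(I-\Pi)D_nU_{n+1},$$

$$f_n-C_n^*=\Pi P_n\Pi(U_{n+1}-V_{n+1}^*)+\Pi D_nU_{n+1}-D_nV_{n+1}^*,$$

and consequently

$$\|P_nU_{n+1}-f_n\|\le4m\delta,\qquad\|f_n-C_n^*\|\le e_{n+1}+5m\delta.\tag{12}$$

Suppose that $e_{n+1}\le(m-n-1)(\eta+9m\delta)$. Then (12) gives $\|f_n\|\le2$, so (5) holds at date $n$, with $\eta$ in place of $\varepsilon$, with probability at least $1-\eta$. By (7),

$$U_n=\max\{h_n,\tilde f_n\}+B_n(P_nU_{n+1}-\tilde f_n).$$

Combining (5) and (12), we get

$$e_n\le\eta+4m\delta+\|\max\{h_n,f_n\}-V_n^*\|\le e_{n+1}+\eta+9m\delta.$$

By induction, $e_1\le m\eta+9m^2\delta$ with probability at least $1-m\eta$. Since $\psi_0\equiv1$, the mean of $Z_1$ is within $e_1$ of $V^*$. Thus

$$\mathsf E|\hat V-V^*|\le9m^2\delta+2m\eta+4m\lfloor N/m\rfloor^{-1/2}.$$

Take $\eta$ small and then $C$ large. $\square$

The three lower bounds use one family of problems. Let $t$ be large and let $\phi(x)=\max\{-t,\min\{x,t\}\}$. For a unit vector $u\in\mathbb R^K$, put

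$$\ell_u=\sum_{j=1}^Ku_j\psi_j,\qquad f_u=\phi(\ell_u)-\int\phi(\ell_u)\,d\gamma.$$

Then $|f_u|\le2t$, $\|f_u\|\le1$ and $\|\nabla f_u\|^2\le\Lambda$. The map $u\mapsto f_u$ is odd and $1$-Lipschitz into $L^2(\gamma)$.

By (A1), $\|f_u-\ell_u\|\le Ct^{-2m}$, and Hölder's inequality gives $\|\ell_u\|_1\ge c_4^{-2}$. For large $t$ we therefore have $\|f_u\|^2\ge1/2$ and $\int f_u^+d\gamma\ge c_0$, where $c_0=c_4^{-2}/4$.

Let $a=1/(8t^2)$. Given unit vectors $u_1,\dots,u_m$, let $(S_n,S_{n+1})$ have density

$$1+a\,f_{u_n}(x)f_{u_{n+1}}(y)\tag{13}$$

with respect to $\gamma\otimes\gamma$. The resulting Markov chain satisfies (A0) and has $\delta\le Ct^{-2m}$. Take

$$h_1=\tfrac14,\qquad h_n=0\quad(1<n<m),\qquad h_m=\tfrac14+f_{u_m}/(8t).$$

These payoffs satisfy (A2). Define $b_m=1/(8t)$ and $b_n=a\|f_{u_{n+1}}\|^2b_{n+1}$. Backward induction gives $C_n^*=\frac14+b_nf_{u_n}\ge0$ for $n<m$, and hence

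$$V^*\ge\tfrac14+c_0b_1\ge\tfrac14+\kappa,\qquad\kappa=\frac{c_0}{8t}\Big(\frac a2\Big)^{m-1}.\tag{14}$$

The gap $\kappa$ is of order $t^{-(2m-1)}$. Thus $\delta/\kappa\to0$ as $t\to\infty$, uniformly in the basis.

Now fix $u_m$, and draw $u_1,\dots,u_{m-1}$ independently and uniformly from the unit sphere. Under date-by-date sampling, let $\mathcal D_n$ be the data from dates $n,\dots,m-1$. Let $u$ and $u'$ be independent draws from the conditional law of $u_n$ given $\mathcal D_n$, and set

$$\xi_n=\langle f_u,f_{u'}\rangle,\qquad\omega_n=\log\mathsf E\exp(K\xi_n^2/32),\qquad\lambda=a^2N/K.$$

Let $\zeta$ denote $\langle f_u,f_{u'}\rangle$ for independent uniform $u$ and $u'$, taken independent of everything else.

A centered $1$-Lipschitz function on the unit sphere of $\mathbb R^K$, $K\ge2$, has moment generating function at most $\exp(s^2/(2K-2))$. This follows from the logarithmic Sobolev inequality on the sphere; see [15], Chapter 5. Applying it to the odd function $u\mapsto\langle f_u,f_{u'}\rangle$ gives

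$$\mathsf Ee^{s\zeta}\le e^{s^2/K},\qquad\mathsf P(|\zeta|>s)\le2e^{-Ks^2/4}.\tag{15}$$

LEMMA 6. *Suppose that $K\ge2$ and $128\lambda^2\le1$. Then*

$$\omega_n\le2+(32\lambda^2)^{m-n}K/32,\qquad n=1,\dots,m.$$

*Let $\mathsf P_1$ be the law of the data. Let $\mathsf P_0$ be their law when the density* (13) *for $n=1$ is replaced by $1$. Then*

$$\log\big(1+\chi^2(\mathsf P_1\,\|\,\mathsf P_0)\big)\le64\lambda^2+(32\lambda^2)^{m-1}K/32.$$

PROOF. Fix $n<m$ and condition on $\mathcal D_{n+1}$. Let $\pi$ be the conditional law of $w=(u_n,u_{n+1})$. Under $\pi$, the vector $u_n$ is uniform and independent of $u_{n+1}$. Let $L_w$ be the density of the date-$n$ sample with respect to $(\gamma\otimes\gamma)^{\otimes N}$, and let $\mathsf E_\gamma$ denote integration against that measure. For $w=(u,v)$ and $w'=(u',v')$,

$$\mathsf E_\gamma[L_wL_{w'}]=\big(1+a^2\langle f_u,f_{u'}\rangle\langle f_v,f_{v'}\rangle\big)^N\le\exp\big(K\lambda\langle f_u,f_{u'}\rangle\langle f_v,f_{v'}\rangle\big).\tag{16}$$

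Put

$$\bar L=\int L_w\,d\pi(w),\qquad H_s=\iint\mathbf 1\{|\langle f_u,f_{u'}\rangle|>s\}\,L_wL_{w'}\,d\pi(w)\,d\pi(w').$$

By Bayes' formula, and because $H_s\le\bar L^2$,

$$\mathsf P(|\xi_n|>s\mid\mathcal D_{n+1})=\mathsf E_\gamma[H_s/\bar L]\le\mathsf E_\gamma\sqrt{H_s}.$$

Average over $\mathcal D_{n+1}$, and use Jensen's inequality and (16), to get

$$\mathsf P(|\xi_n|>s)^2\le\mathsf E\big[\mathbf 1\{|\zeta|>s\}\,e^{K\lambda\zeta\xi_{n+1}}\big].$$

The Cauchy–Schwarz inequality, (15) and Jensen's inequality now give

$$\mathsf P(|\xi_n|>s)^4\le2e^{-Ks^2/4}\,\mathsf Ee^{4K\lambda^2\xi_{n+1}^2}\le2e^{-Ks^2/4}\,e^{128\lambda^2\omega_{n+1}}.$$

Equivalently, for $y\ge1$,

$$\mathsf P\big(e^{K\xi_n^2/32}>y\big)\le2^{1/4}y^{-2}e^{32\lambda^2\omega_{n+1}}.$$

Integrating in $y$ and using $1+2^{1/4}<e$, we find that $\omega_n\le1+32\lambda^2\omega_{n+1}$. Since $\omega_m\le K/32$ and $32\lambda^2\le1/4$, the first assertion follows.

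The data $\mathcal D_2$ have the same law under $\mathsf P_0$ and $\mathsf P_1$, so $d\mathsf P_1/d\mathsf P_0$ is $\bar L$ with $n=1$. By (16), (15) and Jensen's inequality,

$$1+\chi^2(\mathsf P_1\,\|\,\mathsf P_0)\le\mathsf Ee^{K\lambda\zeta\xi_2}\le\mathsf Ee^{K\lambda^2\xi_2^2}\le e^{32\lambda^2\omega_2}.$$

Inserting the bound on $\omega_2$ gives the second assertion. $\square$

PROOF OF THEOREM 1(ii). If $N\le\Gamma K^{\theta_m}$, then $\lambda\le a^2\Gamma$ and $K\lambda^{2m-2}\le(a^2\Gamma)^{2m-2}$. By Lemma 6, we can choose $t$, independently of $K$, so that $\mathsf P_0$ and $\mathsf P_1$ are within $1/2$ in total variation and $\Gamma\delta\le\kappa/16$ for all the chains involved.

The payoffs are the same in both models. Under $\mathsf P_0$, the state $S_1$ is independent of the later states, so $V^*=1/4$. Under $\mathsf P_1$, we have (14). The test that compares $\hat V$ with $1/4+\kappa/2$ errs with probability at least $1/4$ under one of the two laws. Hence $\mathsf E|\hat V-V^*|\ge\kappa/8$ for some problem, and we may take $\varepsilon=\kappa/16$. $\square$

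PROOF OF THEOREM 2(ii). Use the two-date problems constructed above. Extend them by setting $h_3=\dots=h_m=0$ and making $S_3,\dots,S_m$ independent standard normal vectors, independent of $(S_1,S_2)$. The price and $\delta$ do not change, and a whole path carries the same information as the pair $(S_1,S_2)$. Since $\theta_2=1/2$, the preceding proof applies. $\square$

PROOF OF THEOREM 3. Use the same extended two-date problems, with $u_1$ uniform. Here $b_1$ is not random. A rule that waits at date $1$ with probability $B(S_1)$ earns at most $\frac14+b_1\langle B,f_{u_1}\rangle$. Since $B$ is determined by the data and $\|B\|\le1$, its average earnings are at most

$$\tfrac14+b_1\Big(\mathsf E\big\|\mathsf E[f_{u_1}\mid\mathcal D_1]\big\|^2\Big)^{1/2}=\tfrac14+b_1(\mathsf E\xi_1)^{1/2}.$$

By Jensen's inequality and Lemma 6 with two dates,

$$(\mathsf E\xi_1)^2\le32\omega_1/K\le64/K+32\lambda^2,$$

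where $\lambda\le a^2\Gamma$. For large $t$ and $K$ we thus have $(\mathsf E\xi_1)^{1/2}\le c_0/2$ and $\Gamma\delta\le\kappa/4$. By (14), the average loss is at least $c_0b_1/2\ge\kappa/2$. Take $\varepsilon=\kappa/4$. $\square$

**7. Concluding remarks.** The estimator of Theorem 2 also uses a new group of paths at each date. Its advantage over date-by-date sampling therefore comes from retaining the remainder of each path, not from reusing paths. The cash flow (7) carries the unknown part of the continuation value backward without estimating it. With isolated transitions, that part has to pass through a noisy coefficient vector at every date, and Lemma 6 shows that the resulting loss is unavoidable.

These are statements about the information in a sample, and we do not propose the estimators for practical use. The constant in Theorem 1(i) comes from nested polynomial approximations. The constant in Theorem 2(i) comes from a compactness argument that gives no bound at all.

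The model of access also matters. A simulator that can be restarted from chosen states permits the random trees of Broadie and Glasserman [3], which need no basis, and our lower bounds do not apply to it. In the other direction, our upper bounds use the known marginal laws. Even for a single linear regression, an unknown covariance removes most of the saving [13].

We do not know whether Theorem 2 holds for every basis satisfying (A1). Nor do we know the thresholds when the degree and the dimension grow together, the regime that would connect these results with those of [10].

## REFERENCES

[1] BANKS, J., MOORE, C., VERSHYNIN, R., VERZELEN, N. and XU, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* **64** 4872–4894.

[2] BERG, C. (1988). The cube of a normal distribution is indeterminate. *Ann. Probab.* **16** 910–913.

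[3] BROADIE, M. and GLASSERMAN, P. (1997). Pricing American-style securities using simulation. *J. Econom. Dynam. Control* **21** 1323–1352.

[4] CARRIÈRE, J. (1996). Valuation of the early-exercise price for options using simulations and nonparametric regression. *Insurance Math. Econom.* **19** 19–30.

[5] *Certifying the optimality of a stopping policy.* Preprint, arXiv:2612.47818.

[6] CLÉMENT, E., LAMBERTON, D. and PROTTER, P. (2002). An analysis of a least squares regression method for American option pricing. *Finance Stoch.* **6** 449–471.

[7] DE, A. and SERVEDIO, R. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *Proc. 46th ACM Symposium on Theory of Computing*.

[8] EGLOFF, D. (2005). Monte Carlo algorithms for optimal stopping and statistical learning. *Ann. Appl. Probab.* **15** 1396–1432.

[9] GERHOLD, S. (2011). The Longstaff–Schwartz algorithm for Lévy models: Results on fast and slow convergence. *Ann. Appl. Probab.* **21** 589–608.

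[10] GLASSERMAN, P. and YU, B. (2004). Number of paths versus number of basis functions in American option pricing. *Ann. Appl. Probab.* **14** 2090–2119.

[11] HERRY, R., MALICET, D. and POLY, G. (2023). Limit distributions for polynomials with independent and identically distributed entries. Preprint.

[12] KANE, D. (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.* **45** 1612–1679.

[13] KONG, W. and VALIANT, G. (2018). Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems* **31**.

[14] KONG, W., VALIANT, G. and BRUNSKILL, E. (2020). Sublinear optimal policy value estimation in contextual bandits. In *Proc. AISTATS*. arXiv:1912.06111.

[15] LEDOUX, M. (2001). *The Concentration of Measure Phenomenon*. Amer. Math. Soc., Providence, RI.

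[16] LEE, J. N., KONG, W., PACCHIANO, A., MUTHUKUMAR, V. and BRUNSKILL, E. (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.

[17] LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

[18] LONGSTAFF, F. A. and SCHWARTZ, E. S. (2001). Valuing American options by simulation: A simple least-squares approach. *Rev. Financial Studies* **14** 113–147.

[19] LUGOSI, G. and MENDELSON, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Found. Comput. Math.* **19** 1145–1190.

[20] NOURDIN, I. and PECCATI, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge Univ. Press.

[21] STENTOFT, L. (2004). Convergence of the least squares Monte Carlo approach to American option valuation. *Management Sci.* **50** 1193–1203.

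[22] TSITSIKLIS, J. N. and VAN ROY, B. (2001). Regression methods for pricing complex American-style options. *IEEE Trans. Neural Networks* **12** 694–703.

[23] ZANGER, D. Z. (2020). General error estimates for the Longstaff–Schwartz least-squares Monte Carlo algorithm. *Math. Oper. Res.* **45** 923–946.
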